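# A Short Proof of the Well-Posedness Criterion for Inverse Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset R^P$ be nonempty, closed and convex, and let $f:R^P\to R^P$ be monotone and hemicontinuous. Hu and Fang proved that the associated inverse variational inequality is well-posed exactly when it has a unique solution. We give a short, self-contained proof under the same assumptions. The pairs $(x,f(x))$ formed from approximate solutions lie in nested closed convex sets with only one common point, and in finite dimensions such sets shrink to that point.

*Keywords:* Inverse variational inequality, well-posedness, monotone function, convexity

*Mathematics Subject Classification:* 49J40, 49K40

## 1. Introduction and Preliminaries

In what follows $\Omega$ is a nonempty, closed and convex subset of $R^P$, $f$ maps $R^P$ into itself, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The inverse variational inequality $IVI(\Omega,f)$ asks for a point $x^*\in R^P$ with

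$$f(x^*)\in\Omega,\qquad \langle y-f(x^*),x^*\rangle\ge 0,\quad\forall y\in\Omega .$$

The study of well-posedness for variational inequalities goes back to Lucchetti and Patrone [8]. Fang, Huang and Yao [5] treated mixed variational inequalities. Dey, Gibali and Reich [3] related well-posedness to unique solvability for split equilibrium problems in finite dimensions, under monotonicity and further conditions. For inverse variational inequalities, Hu and Fang [7, Theorem 3.1] showed that well-posedness is equivalent to unique solvability when $f$ is monotone and hemicontinuous. Their proof, the simplest earlier one known to us, treats unbounded and bounded approximating sequences separately. In each case it extracts a limit and identifies it by a perturbation in two variables, followed by a scaling argument.

In this paper we prove their theorem with no case distinction and no subsequences. We keep the inequality on which their proof is based, but use it to define a family of sets. These sets are convex, and two substitutions determine their intersection. The only outside fact needed is that nested nonempty compact sets have a common point. The proof is in Section 2, and Section 3 records the origin of its ideas.

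For $\epsilon\ge0$ put

$$T(\epsilon)=\{x\in R^P:\ f(x)\in\Omega,\ \ \langle f(x)-y,x\rangle\le\epsilon,\ \forall y\in\Omega\}.$$

These sets increase with $\epsilon$, and $T(0)$ is the solution set of $IVI(\Omega,f)$. The following notions are those of [7].

**Definition 1.1.** An *approximating sequence* for $IVI(\Omega,f)$ is a sequence $\{x_n\}$ such that $x_n\in T(\epsilon_n)$ for some positive numbers $\epsilon_n\to0$.

**Definition 1.2.** The problem $IVI(\Omega,f)$ is *well-posed* if it has exactly one solution and all its approximating sequences converge to that solution.

**Definition 1.3.** The function $f$ is *monotone* if $\langle f(x)-f(w),x-w\rangle\ge0$ for all $x,w\in R^P$. It is *hemicontinuous* if $\langle f(x+td),d\rangle\to\langle f(x),d\rangle$ as $t\to0_+$, for all $x,d\in R^P$.

## 2. The Criterion for Well-Posedness

In this section we prove the theorem of Hu and Fang as it is stated in [7].

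**Theorem 2.1.** *Suppose that $\Omega\subset R^P$ is nonempty, closed and convex and that $f:R^P\to R^P$ is monotone and hemicontinuous. Then $IVI(\Omega,f)$ is well-posed if and only if it has exactly one solution.*

**Proof.** Unique solvability is part of the definition of well-posedness. Conversely, let $x^*$ be the only solution, and put $u^*=(x^*,f(x^*))$. For $\epsilon\ge0$ let $C(\epsilon)$ be the set of all $(x,v)\in R^P\times\Omega$ such that

$$\langle v-y,x\rangle\le\langle v-f(w),x-w\rangle+\epsilon,\qquad\forall y\in\Omega,\ \forall w\in R^P. \tag{1}$$

The term $\langle v,x\rangle$ cancels from the two sides, so each inequality in (1) is affine in $(x,v)$. Hence the sets $C(\epsilon)$ are closed and convex, and they decrease to $C(0)$ as $\epsilon\to0_+$. Since $f$ is monotone,

$$x\in T(\epsilon)\quad\Longrightarrow\quad(x,f(x))\in C(\epsilon). \tag{2}$$

In particular $u^*\in C(0)$.

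We claim that $C(0)=\{u^*\}$. Let $(x,v)\in C(0)$ and $d=v-f(x)$. Taking $y=v$ and $w=x+td$ in (1), with $t>0$, gives $\langle v-f(x+td),d\rangle\le0$. As $t\to0_+$, hemicontinuity yields $\|d\|^2\le0$, so $f(x)=v\in\Omega$. Taking $w=x$ in (1) now gives $x\in T(0)$. Thus $(x,v)=u^*$.

Let $\delta>0$, and let $\Sigma\subset R^{2P}$ be the sphere with center $u^*$ and radius $\delta$. The nested compact sets $C(\epsilon)\cap\Sigma$, $\epsilon>0$, have empty intersection by the claim, so one of them is empty. The corresponding $C(\epsilon)$ is convex, contains the center of $\Sigma$ and misses $\Sigma$, so it lies inside $\Sigma$. By (2), $\|x-x^*\|<\delta$ for all $x\in T(\epsilon)$. Every approximating sequence eventually stays in $T(\epsilon)$, and $\delta$ is arbitrary. Hence every such sequence converges to $x^*$. $\square$

The sets $T(\epsilon)$ themselves need not be convex, which is why the proof passes to $C(\epsilon)$.

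**Example 2.2.** Take $\Omega=R^2_+$ and $f(a,b)=(\min\{a,1\},\min\{b,1\})$. This function is continuous and monotone, and

$$T(\epsilon)=\{(a,b)\in R^2_+:\ a\min\{a,1\}+b\min\{b,1\}\le\epsilon\}.$$

Thus $T(0)=\{(0,0)\}$, and Theorem 2.1 shows that the problem is well-posed. The set $T(2)$ contains $(0.8,1.36)$ and $(1.36,0.8)$, but not their midpoint $(1.08,1.08)$.

## 3. Links with Earlier Work

In this section we say which ideas are borrowed and what has been simplified. None of the cited results is used in Section 2.

**Remark 3.1.** The pairs $(x,f(x))$ and the inequality (1) are taken from [7]. Indeed, (1) is a rearrangement of

$$\langle f(w)-y,x-w\rangle+\langle w,v-y\rangle\le\epsilon,$$

which underlies formulas (6), (7) and (9) of that paper. The present proof differs in two ways.

First, the convexity of $C(\epsilon)$ handles all approximate solutions at once. It replaces the normalization of an unbounded sequence, the expansion [7, (8)], and the separate treatment of bounded sequences.

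Second, in the form (1) the two test variables can be used one at a time: the choice $y=v$ makes the left side vanish, and the choice $w=x$ makes the inner product on the right vanish. This replaces the simultaneous perturbation and the scaling argument in [7, (9)–(12)].

**Remark 3.2.** The test point $w=x+td$ is Minty's device [9]. The observation that subtracting the monotonicity product from $\langle v,x\rangle$ leaves an affine function of $(x,v)$ is the basis of Fitzpatrick's function [6],

$$\Phi_f(x,v)=\sup_{w\in R^P}\{\langle v,x\rangle-\langle v-f(w),x-w\rangle\}.$$

In this notation $C(\epsilon)$ is the $\epsilon$-sublevel set, in $R^P\times\Omega$, of the convex function

$$\Phi_f(x,v)-\inf_{y\in\Omega}\langle y,x\rangle .$$

This function is also the dual gap function, in the sense of Auslender [1], of the enlarged variational inequality in [7, Section 4]. Borwein and Dutta [2] studied gap functions built from Fitzpatrick's function for maximal monotone inclusions. Finally, the sphere argument is a form of the classical proof that a proper lower semicontinuous convex function on a finite-dimensional space with a unique minimizer is Tykhonov well-posed (see [4]).

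## References

[1] A. Auslender: Optimisation: Méthodes Numériques, Masson, Paris (1976).

[2] J. M. Borwein, J. Dutta: Maximal monotone inclusions and Fitzpatrick functions, J. Optimization Theory Appl. 171 (2016) 757–784.

[3] S. Dey, A. Gibali, S. Reich: Levitin-Polyak well-posedness for split equilibrium problems, arXiv:2208.07126 (2022).

[4] A. L. Dontchev, T. Zolezzi: Well-Posed Optimization Problems, Lecture Notes in Mathematics 1543, Springer, Berlin (1993).

[5] Y. P. Fang, N. J. Huang, J. C. Yao: Well-posedness of mixed variational inequalities, inclusion problems and fixed point problems, J. Global Optim. 41 (2008) 117–133.

[6] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[7] R. Hu, Y. P. Fang: Well-posedness of inverse variational inequalities, J. Convex Analysis 15(2) (2008) 427–437.

[8] R. Lucchetti, F. Patrone: A characterization of Tykhonov well-posedness for minimum problems, with applications to variational inequalities, Numer. Funct. Anal. Optimization 3(4) (1981) 461–476.

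[9] G. J. Minty: On a "monotonicity" method for the solution of nonlinear equations in Banach spaces, Proc. Nat. Acad. Sci. USA 50 (1963) 1038–1041.
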